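# Certifying Resilient Distributed Averaging: An Approximation Scheme and a Sharp Factor-Two Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully distributed way to average under Byzantine attack is to first retrieve the initial values of the regular agents, accepting a value once $f+1$ neighbors report it. We determine how accurately the fault tolerance of this retrieval rule can be computed from the graph in polynomial time. Let the adversary control at most $f$ in-neighbors of each regular agent and at most $kf$ agents in all. A known robustness test estimates the largest tolerable $f$ within a factor of two. For every constant $k$, which covers the $f$-total model, we give a deterministic polynomial-time approximation scheme. If $k$ is any computable nondecreasing unbounded function of the network size, the factor two is optimal unless FPT = W[1]. In the $f$-local model, for every fixed $f\ge1$ and even on undirected graphs, it is NP-hard to distinguish networks that tolerate $2f-1$ faults from networks that fail under $f$.

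## I. Introduction

A resilient algorithm protects a multi-agent system only if the communication graph meets the algorithm's hypothesis. An operator therefore needs a condition that can be verified, and that does not reject networks which are in fact safe.

For average consensus, Sundaram and Hadjicostis [3] recover the initial values under a connectivity condition, using global knowledge of the graph. Safi and Dibaji [1], extending [2], remove that knowledge. Their Secure Accepting and Broadcasting Algorithm (SABA) runs Koo's Certified Propagation Algorithm (CPA) [4], [5] from every node. They assume strong $(2f+1)$-robustness [6] instead of the exact condition for CPA due to Tseng, Vaidya and Bhandari [7]. Their reason is computational: they give tests of cost $O(N^22^N)$ for the former and $O(N^33^N)$ for the latter. They leave the relation between the two conditions open. Behind this choice lies a general question: *how close to the exact condition can an efficiently checkable condition come?*

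The closest earlier results are the following. Ichimura and Shigeno [8] and Litsas, Pagourtzis and Sakavalas [9] give efficiently computable parameters that bound the tolerance of CPA within a factor of two. Pagourtzis, Panagiotakos and Sakavalas [10] show that testing the exact condition is NP-hard. They also show, for locally bounded faults on undirected graphs, that no safe algorithm without topology knowledge tolerates more than CPA. To our knowledge, neither a ratio below two nor a matching hardness result was known.

We show that the answer depends on the ratio $k$ between the total and the local fault bounds.

- If $k$ is bounded, the tolerance can be approximated within any factor $1+\varepsilon$ in deterministic polynomial time.
- If $k$ grows with the network, the known estimate cannot be improved even by one unit. This holds under P ≠ NP for the $f$-local model, and under FPT ≠ W[1] for arbitrarily slow computable growth.
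- In the $f$-local model on digraphs, the barrier applies beyond CPA. It is NP-hard to distinguish networks on which SABA tolerates $2f-1$ faults from networks on which no deterministic retrieval algorithm tolerates $f$.

The approximation scheme reconstructs an attack from a bounded number of nodes at which a tentative attack goes wrong. Its analysis uses the energy argument familiar from weak regularity and boosting [11], [12]. The hardness proof starts from list versions of constraint satisfaction [13], [14]. Simulating circuits by threshold propagation is an established idea, used for example by Chen [15] for target set selection.

Section II gives the model and the main theorem. Section III develops the approximation scheme. Section IV proves the lower bounds and compares the graph conditions. Section V gives an example, and Section VI concludes.

## II. Preliminaries and Problem Statement

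### A. Graph Theory

Let $\mathcal D=(V,E)$ be a digraph on $N$ nodes, with in- and out-neighborhoods $\mathcal N_v^-$ and $\mathcal N_v^+$. An undirected edge counts in both directions. We assume that $\mathcal D$ is strongly connected and not complete, since retrieval is otherwise impossible or trivial. For $x\in\mathbb R^V$, write $x(S)=\sum_{u\in S}x_u$. The indicator vector of $S$ is $\mathbf 1_S$.

A set $S$ is *$r$-reachable* if one of its nodes has at least $r$ in-neighbors outside $S$.

**Definition 1** (Strong robustness [1], [6]). $\mathcal D$ is *strongly $r$-robust* if every nonempty $S\subseteq V$ is $r$-reachable or contains a node $v$ with $V\setminus S\subseteq\mathcal N_v^-$.

**Definition 2** (Source-wise robustness). $\mathcal D$ is *source-wise $r$-robust* if, for every node $s$, every nonempty set disjoint from $\{s\}\cup\mathcal N_s^+$ is $r$-reachable.

Definition 2 can be checked in polynomial time. Start from $\{s\}\cup\mathcal N_s^+$ and repeatedly add a node that has $r$ in-neighbors already added. The condition holds for $s$ exactly when this process exhausts $V$.

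### B. Distributed Retrieval

In SABA with parameter $f$, every node $s$ sends its initial value to its out-neighbors, which accept it. Any other node accepts a value for $s$ once $f+1$ in-neighbors have reported that value. Accepted values are forwarded. *Retrieval succeeds* if every regular node accepts the initial value of every other regular node.

The averaging rule of [1] is applied to the accepted values. Our results concern this retrieval guarantee. They do not address the values that Byzantine nodes announce under their own labels.

### C. Adversarial Model

Nodes in an adversarial set $A$ may send arbitrary, mutually inconsistent messages. All other nodes are regular.

**Definition 3** (Admissible set). $A$ is *$(f,t)$-admissible* if $|A|\le t$ and $|\mathcal N_v^-\cap A|\le f$ for every $v\notin A$.

The choice $t=f$ is the $f$-total model, and $t\ge N$ is the $f$-local model.

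**Definition 4** (Attack). An *$(f,t)$-attack* is a triple $(s,A,M)$ such that:

1. $A$ is $(f,t)$-admissible and $s\notin A$;
2. $M$ is nonempty and disjoint from $A\cup\{s\}\cup\mathcal N_s^+$;
3. every node of $M$ has at most $f$ in-neighbors outside $A\cup M$.

$\mathcal D$ is *$(f,t)$-resilient* if it has no such attack. It is *$f$-resilient* if it is $(f,N)$-resilient.

An attack remains an attack when $f$ or $t$ increases. The next two lemmas are known, and we include their short proofs.

**Lemma 1** (cf. [7]). *Retrieval with parameter $f$ succeeds against every $(f,t)$-admissible set if and only if $\mathcal D$ is $(f,t)$-resilient.*

*Proof.* No regular node accepts a false value for a regular source, because the first to do so would need $f+1$ adversarial in-neighbors. If the set $M$ of regular nodes that never accept the value of a regular source $s$ is nonempty, then $(s,A,M)$ is an attack. Conversely, given an attack, let $A$ stay silent. Then no node of $M$ can be the first in $M$ to accept. ∎

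**Lemma 2** (cf. [8], [9]). *For every $t\ge0$, source-wise $(2f+1)$-robustness implies $(f,t)$-resilience, which implies source-wise $(f+1)$-robustness.*

*Proof.* In an attack, each node of $M$ has at most $2f$ in-neighbors outside $M$. Conversely, a set $M$ violating source-wise $(f+1)$-robustness for $s$ gives the attack $(s,\emptyset,M)$. ∎

### D. Problem Statement

For an integer $k\ge1$, define the *tolerance*
$$\tau_k(\mathcal D)=\max\{f\ge 0:\ \mathcal D\text{ is }(f,kf)\text{-resilient}\}.$$
Thus $\tau_1$ refers to the $f$-total model and $\tau_N$ to the $f$-local model. Our standing assumptions give $0\le\tau_k<N$.

Let $r$ be the largest integer for which $\mathcal D$ is source-wise $r$-robust. By Lemma 2, the efficiently computable number $\varphi=\lfloor(r-1)/2\rfloor$ satisfies
$$\varphi\le\tau_k\le2\varphi+1.\tag{1}$$
The main theorem says when (1) can be improved.

**Theorem 1.**

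*(a) For every $k\ge1$ and $0<\varepsilon\le1$, a deterministic algorithm computes an integer $\varphi$ with $\varphi\le\tau_k\le(1+\varepsilon)\varphi$ in time $N^{O(k^2/\varepsilon^4)}$.*

*(b) For every fixed $f\ge1$, it is NP-hard to distinguish undirected graphs with $\tau_N\le f-1$ from those with $\tau_N\ge2f-1$.*

*(c) Let $k(N)$ be computable, nondecreasing and unbounded, and fix $f\ge1$. Unless FPT = W[1], no polynomial-time algorithm distinguishes undirected graphs with $\tau_{k(N)}\le f-1$ from those with $\tau_{k(N)}\ge2f-1$.*

In cases (b) and (c), even the guarantee $\varphi\le\tau\le2\varphi$ would distinguish the two kinds of graphs. So the upper bound in (1) cannot be lowered by one.

## III. Certification of Resilient Retrieval

Part (a) will follow from a test that allows a small gap.

**Theorem 2.** *Let $f<g\le2f$ be positive integers and put $\varepsilon=(g-f)/f$. In deterministic time $N^{O(k^2/\varepsilon^4)}$, one can either find a $(g,kg)$-attack or correctly declare that $\mathcal D$ is $(f,kf)$-resilient.*

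We give two searches, one for $f\le f_0$ and one for $f>f_0$, where
$$f_0=18\,\varepsilon^{-2}\ln(6N).$$
The appropriate search is run for every source $s$. It outputs only valid $(g,kg)$-attacks, and it finds one whenever an $(f,kf)$-attack with source $s$ exists. If nothing is found, we declare resilience.

### A. Weighted Propagation

For $x\in[0,1]^V$, think of $x_u$ as the extent to which $u$ is corrupted. The *$(x,\theta)$-wave* from $s$ starts with $\{s\}\cup\mathcal N_s^+$ active. It then activates nodes one at a time, breaking ties by label. A node $v$ can be activated when the sum of $1-x_u$ over its active in-neighbors exceeds $\theta$.

On activating $v$, list its active in-neighbors with $x_u<1$ in label order. The *trigger* $T_v$ is the shortest initial segment whose sum exceeds $\theta$. Hence
$$\theta<\sum_{u\in T_v}(1-x_u)\le\theta+1.\tag{2}$$

**Lemma 3.** *Let $(s,A,M)$ be an $(f,t)$-attack. If a wave from $s$ enters $M$, then the first node $v\in M$ that it activates has a trigger disjoint from $M\cup\{s\}$, and $|T_v\setminus A|\le f$.*

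*Proof.* The node $v$ is neither $s$ nor an out-neighbor of $s$. So it has a trigger, and $s\notin T_v$. No other node of $M$ is yet active, so $T_v\cap M=\emptyset$. Condition 3 of Definition 4 gives the bound. ∎

Thus a wave that enters $M$ exposes a small set containing adversarial nodes that $x$ has underweighted. The searches do not know $M$, but they can try every $v$.

### B. Small Thresholds

Let $\mathrm{cl}(X)$ be obtained from $X$ by repeatedly adding any node with more than $f$ in-neighbors in the current set. If $A$ is $(f,t)$-admissible and $X\subseteq A$, then $\mathrm{cl}(X)\subseteq A$.

> **Algorithm 1** (recursive, started at $X=\emptyset$)
>
> 1. Put $Y=\mathrm{cl}(X)$. Abandon the branch if $s\in Y$ or $|Y|>kf$.
> 2. Run the $(\mathbf 1_Y,g)$-wave. If the set $M'$ of inactive nodes outside $Y$ is nonempty, output $(s,Y,M')$.
> 3. Otherwise, recurse on $Y\cup W$ for every trigger $T_v$ and every $W\subseteq T_v$ of size $g-f+1$.

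**Lemma 4.** *Algorithm 1 establishes Theorem 2 when $f\le f_0$.*

*Proof.* In any output, $Y$ is $(f,kf)$-admissible, and each node of $M'$ has at most $g$ in-neighbors outside $Y\cup M'$. So the output is a $(g,kg)$-attack.

Every trigger consists of $g+1$ nodes outside $Y$. Each recursive call therefore enlarges the set by more than $\varepsilon f$, and the depth is at most $k/\varepsilon+1$. The branching is at most $N2^{g+1}=N^{O(\varepsilon^{-2})}$. The running time is $N^{O(k/\varepsilon^3)}$.

Suppose that $(s,A,M)$ is an $(f,kf)$-attack, and consider a call with $X\subseteq A$. Then $Y\subseteq A$, so the branch is not abandoned. If step 2 gives no output, the wave enters $M$. By Lemma 3, some trigger contains at least $g-f+1$ nodes of $A$. Hence some child is again a subset of $A$. Since the depth is finite, following such children leads to an output. ∎

### C. Large Thresholds

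For large $f$, a trigger has too many subsets to enumerate. We instead raise the weight of the whole trigger slightly, and lower weights wherever a fault bound is exceeded. Set
$$\delta=\frac\varepsilon2,\qquad h=(1+\delta)f,\qquad \sigma=\frac{17k}{\delta^2},\qquad \alpha=\frac\delta4,\qquad\beta=\frac\delta\sigma .$$

A node $v$ is *overloaded* by $x$ if $x(\mathcal N_v^-)>h$. Let $\pi(x)$ be obtained by setting $x_v=1$ at every overloaded node. Each application that changes the vector creates a new coordinate equal to 1. Thus $\pi^N(x)$ is a fixed point of $\pi$.

Call $y\in[0,1]^V$ a *fractional attack* if

- $\pi(y)=y$, $y_s=0$ and $y(V)\le kh$; and
- the $(y,h)$-wave leaves inactive some node $w$ with $y_w=0$.

> **Algorithm 2** (recursive, started at $x=0$, to depth $\lceil k\sigma/\delta^2\rceil$)
>
> For each $j=0,\dots,N$, put $y=\pi^j(x)$ and do the following.
>
> 1. If $y$ is a fractional attack, output it.
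> 2. *Lower:* for each $S\in\{V\}\cup\{\mathcal N_v^-:v\in V\}$, recurse on $\max(y-\beta\mathbf 1_S,0)$.
> 3. *Raise:* for each trigger $T_v$ of the $(y,h)$-wave, recurse on $\min(y+\alpha\mathbf 1_{T_v},1)$.

The maximum and minimum are coordinatewise. The branching is $O(N^2)$, and all coordinates are integer combinations of $1,\alpha,\beta$. The running time is therefore $N^{O(k^2/\varepsilon^4)}$.

**Lemma 5.** *If an $(f,kf)$-attack $(s,A,M)$ exists, Algorithm 2 finds a fractional attack.*

*Proof.* Put $a=\mathbf 1_A$ and $\Phi(x)=\|x-a\|_2^2$, so that $\Phi(0)\le kf$. Clipping coordinates to $[0,1]$ never increases $\Phi$. We construct a branch which, until an output occurs, has these properties:

- the vector vanishes on $M\cup\{s\}$, and $\pi$ changes only coordinates in $A$;
- each raise uses at most $4f$ coordinates and reduces $\Phi$ by more than $\delta^2f/4$;
- each lowering reduces $\Phi$ by more than $\delta^2f/\sigma$.

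Suppose that the branch has reached $x$. Let $j\le N$ be the first index for which $\pi^j(x)$ overloads a node outside $A$, and take $j=N$ if there is none. Put $y=\pi^j(x)$. Passing from $x$ to $y$ only sets coordinates in $A$ to 1, so $\Phi(y)\le\Phi(x)$. There have been at most $4k/\delta^2$ raises so far. Consequently
$$|\operatorname{supp}y|\le kf+4f\cdot\frac{4k}{\delta^2}\le\sigma f.\tag{3}$$

*Case 1: $y$ overloads a node $v\notin A$, or $y(V)>kh$.* Take $S=\mathcal N_v^-$ or $S=V$, respectively. Since $A$ is admissible, $y(S)-|A\cap S|>\delta f$. Let $Q=S\cap\operatorname{supp}y$. Then $\langle\mathbf 1_Q,y-a\rangle>\delta f$, and the lowered vector $x'$ is the clipping of $y-\beta\mathbf 1_Q$. By (3),
$$\Phi(x')<\Phi(y)-2\beta\delta f+\beta^2\sigma f=\Phi(y)-\frac{\delta^2f}{\sigma}.$$

*Case 2: otherwise.* Now $j=N$, so $\pi(y)=y$. Also $y(V)\le kh$, and $y$ vanishes on $M\cup\{s\}$. If the wave does not enter $M$, then $y$ is a fractional attack.

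If the wave enters $M$, take $v$ and $T=T_v$ from Lemma 3. Since $v\notin A$, it is not overloaded. By (2),
$$|T|\le h+1+y(T)\le2h+1\le4f.$$
Moreover,
$$\langle\mathbf 1_T,a-y\rangle=\sum_{u\in T}(1-y_u)-|T\setminus A|>h-f=\delta f.$$
The raised vector $x'$ still vanishes on $M\cup\{s\}$, and
$$\Phi(x')<\Phi(y)-2\alpha\delta f+4\alpha^2f=\Phi(y)-\frac{\delta^2f}{4}.$$

The three properties are preserved in both cases. Every step reduces the nonnegative quantity $\Phi$ by more than $\delta^2f/\sigma$. An output must therefore occur within $k\sigma/\delta^2$ steps. ∎

**Lemma 6.** *If $f>f_0$, a fractional attack can be converted into a $(g,kg)$-attack in deterministic polynomial time.*

*Proof.* Let $y$ be the fractional attack and $M_0$ the set left inactive by its wave. Put each node $u$ into a random set $A'$ independently with probability $y_u$. We require:

1. $|\mathcal N_v^-\cap A'|\le g$ for each $v$ that is not overloaded;
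2. $|\mathcal N_v^-\setminus(M_0\cup A')|\le g$ for each $v\in M_0$;
3. $|A'|\le kg$.

Put $\gamma=\delta/(1+\delta)$, so that $(1+\gamma)h=g$. Each requirement has the form $X\le(1+\gamma)\mu$, where $\mu\in\{h,kh\}$ and $X$ is a sum of independent indicators with mean at most $\mu$. Its failure probability is at most
$$\frac{\mathbb E\,(1+\gamma)^X}{(1+\gamma)^{(1+\gamma)\mu}}\le e^{-\gamma^2\mu/3}\le e^{-\varepsilon^2f/18}<\frac1{6N}.\tag{4}$$
There are at most $2N+1$ requirements, so the left sides of (4) sum to less than 1.

Each left side is an explicit product of rational factors. Following Raghavan [16], fix the undetermined indicators one at a time so that the conditional expectation of this sum never increases. The resulting $A'$ meets all requirements.

Every overloaded node has weight 1 and lies in $A'$. Hence $A'$ is $(g,kg)$-admissible. The nodes $s$ and $w\in M_0$ have weight 0 and lie outside $A'$. Thus $(s,A',M_0\setminus A')$ is a $(g,kg)$-attack. ∎

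Lemmas 4–6 prove Theorem 2.

*Proof of Theorem 1(a).* Put $\eta=\varepsilon/2$ and examine $f=1,\dots,N$. For $f\le1/\eta$, decide resilience exactly by enumerating the admissible sets and simulating retrieval with each set silent. For larger $f$, apply Theorem 2 with $g=\lfloor(1+\eta)f\rfloor$. Its relative gap is at least $\eta/2$.

Let $\varphi$ be the largest $f$ declared resilient, or 0 if there is none. Then $\varphi\le\tau_k$. An attack was found when $\varphi+1$ was examined, so
$$\tau_k\le(1+\eta)(\varphi+1)-1=(1+\eta)\varphi+\eta.$$
This gives $\tau_k=0$ if $\varphi=0$, and $\tau_k\le(1+\varepsilon)\varphi$ otherwise. ∎

## IV. Topology Analysis

### A. Time Complexity

A *binary constraint system* has variables $1,\dots,m$, an alphabet $\Sigma$, and constraints $e=(i,j,R_e)$ with $R_e\subseteq\Sigma^2$. It is *$r$-list satisfiable* if there are sets $\Lambda_i\subseteq\Sigma$ of size at most $r$ such that $R_e\cap(\Lambda_i\times\Lambda_j)\ne\emptyset$ for every constraint. We may assume that there is at least one constraint and that no $R_e$ is empty.

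We use the following published results.

**Fact 1.** *Fix $r\ge1$, and consider the problem of distinguishing satisfiable systems from systems that are not $r$-list satisfiable.*

*(i) It is NP-hard (Barto and Kozik [13]).*

*(ii) Unless FPT = W[1], it cannot be solved in time $F(m)\,n^{O(1)}$ for any computable $F$, where $n$ is the input size (Guruswami, Ren and Sandeep [14]).*

The reduction exploits the behavior of a node with exactly $2f$ informants. Blocking it takes $f$ faults when SABA has parameter $f$, but only one fault when the parameter is $2f-1$. Within one neighborhood, the first adversary can disable one group of informants, and the second at most $2f-1$ disjoint groups. These choices will represent an assignment and a list.

**Theorem 3.** *Fix $f\ge1$ and put $g=2f-1$. From a binary constraint system on $m$ variables, one can construct in polynomial time an undirected graph such that:*

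*(i) if the system is satisfiable, the graph has an $(f,mf)$-attack;*

*(ii) if the system is not $g$-list satisfiable, the graph is $g$-resilient.*

*The graph can be padded to any larger order.*

*Proof.* Put $q=2g+1$. The graph consists of disjoint cliques, called *blocks*, joined by gadgets. A gadget has *tails* in its input blocks and *heads* in its output block. Each node takes part in at most one gadget. Each block also has at least one *spare* node that takes part in none, and padding adds spare nodes.

There are three gadgets.

- A **wire** $X\to Y$ has $q$ heads. Each is joined to its own $q$ tails in $X$.
- A **conjunction** $(X,X')\to Y$ has $4g+1$ heads. Each is joined to its own $f$ tails in $X$ and its own $f$ tails in $X'$.
- A **switch** $X\to Y$ has $2f$ tails and $q$ heads. Every tail is joined to every head.

Create a root block $B$ and a final block $Z$, and then proceed as follows.

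1. For each variable $i$, create a block $C_i$ and a wire $B\to C_i$.
2. For each $i$ and $a\in\Sigma$, create a block $Q_{i,a}$ and a switch $C_i\to Q_{i,a}$. Call its tail set $I_{i,a}$.
3. For each constraint $e=(i,j,R_e)$ and each $(a,b)\in R_e$, create a block $P_{e,a,b}$ with wires from $Q_{i,a}$ and $Q_{j,b}$.
4. For each $e$, combine the blocks $P_{e,a,b}$ by a binary tree of conjunctions, each with a new output block. Add a wire from the top block $E_e$ to $Z$. If $|R_e|=1$, then $E_e$ is the single block $P_{e,a,b}$.
5. Add a wire from $Z$ to every other block, and a wire to $B$ from every other block.

The graph has polynomial size.

*Proof of (i).* Let $(a_1,\dots,a_m)$ be a satisfying assignment. Form $A$ by taking $f$ nodes from each $I_{i,a_i}$. The nodes chosen in $C_i$ are adjacent only to nodes of $C_i$ and to the heads of their own switch. These sets of neighbors are disjoint for different $i$. So every node has at most $f$ neighbors in $A$, and $|A|=mf$.

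Call the following blocks *dark*: each $Q_{i,a_i}$, each $P_{e,a_i,a_j}$, every conjunction output with a dark input, and $Z$. Every $E_e$ is dark because the assignment satisfies $e$. It follows that every wire into a dark block starts in a dark block.

Let $M$ be the union of the dark blocks, and let $s$ be a spare node of $B$. The table lists all types of node in $M$.

| Type of node | Neighbors outside $A\cup M$ |
|---|---|
| Spare node or wire head | $0$ |
| Wire tail or conjunction tail | at most $1$ |
| Conjunction head | at most $f$ |
| Switch head | exactly $f$ |

Since $s$ has no neighbor in $M$, the triple $(s,A,M)$ is an $(f,mf)$-attack.

*Proof of (ii).* Let $A$ be $(g,N)$-admissible and let $s\notin A$.

We first show that every block contains at most $g$ nodes of $A$. A block containing more lies entirely in $A$, because it is a clique. Call such a block *lost*. If all inputs of a gadget are lost, each head has more than $g$ neighbors in $A$ and so belongs to $A$. There are more than $g$ heads, so the output is lost too. One lost block would therefore make $B$ lost, and then every block through steps 1–4. This contradicts $s\notin A$.

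Now run SABA with parameter $g$. Call a block *lit* if all its regular nodes eventually accept the value of $s$. The block of $s$ is lit, and so is any block in which $g+1$ regular nodes accept. The gadgets behave as follows.

- A wire with a lit input lights its output. At least $q-g=g+1$ heads are regular, and each has at least $g+1$ regular tails.
- A conjunction with two lit inputs lights its output. At most $3g$ heads are adversarial or have an adversarial tail. At least $g+1$ heads remain, each with $2f=g+1$ regular tails.
- A switch with a lit input and no adversarial tail lights its output. At least $g+1$ heads are regular, and each hears $2f=g+1$ regular tails.

Thus $B$ and all the $C_i$ are lit. Define
$$\Lambda_i=\{a\in\Sigma:\ I_{i,a}\cap A\ne\emptyset\}.$$
The sets $I_{i,a}$ are disjoint subsets of $C_i$, so $|\Lambda_i|\le g$. The block $Q_{i,a}$ is lit whenever $a\notin\Lambda_i$.

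By hypothesis, some constraint $e=(i,j,R_e)$ has no allowed pair in $\Lambda_i\times\Lambda_j$. For this $e$, every $P_{e,a,b}$ has a wire from a lit block. Hence $E_e$ is lit, then $Z$, and then every block. Lemma 1 completes the proof. ∎

*Proof of Theorem 1(b) and (c).* Apply Theorem 3 and Fact 1 with $r=2f-1$. Whenever $k\ge m$, the two cases of Theorem 3 give $\tau_k\le f-1$ and $\tau_k\ge2f-1$. Since $N\ge m$, this proves (b).

For (c), compute the least $N_0$ with $k(N_0)\ge m$, and pad the graph to at least $N_0$ nodes. The number $N_0$ is a computable function of $m$. A polynomial-time distinguisher would therefore contradict Fact 1(ii). ∎

The attack in Theorem 3 respects the local bound at adversarial nodes as well. The hardness thus also holds under the convention that bounds the faults in every neighborhood.

One might hope to avoid the barrier by certifying the network for a different algorithm. On digraphs, this does not help.

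**Theorem 4.** *For every fixed $f\ge1$, it is NP-hard to distinguish $(2f-1)$-resilient digraphs from digraphs on which no deterministic synchronous algorithm achieves retrieval in the $f$-local model, even with full knowledge of the topology.*

*Proof.* Modify the construction in two ways. Direct every gadget edge from tail to head. Let a conjunction have $2f$ tails in each input and $q$ heads, with an edge from every tail to every head.

The proof of (ii) still applies. Two lost inputs make all heads of a conjunction adversarial. If both inputs are lit, each regular head has at least $4f-g\ge g+1$ regular tails, and at least $g+1$ heads are regular.

For a satisfiable system, define the dark blocks, $M$ and $s$ as before. Split each $I_{i,a_i}$ into two halves. For each conjunction with a dark output and a non-dark input, also split its $2f$ tails in that input into two halves. Let $A_0$ be the union of the first halves and $A_1$ the union of the second halves. Every edge entering $M$ starts in $A_0\cup A_1$.

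Both sets are $f$-local. A non-dark block contains at most one split set and receives no edge from a split set outside it. A dark block contains no split set, and each of its nodes hears at most one.

For $b\in\{0,1\}$, consider the execution in which $s$ holds $b$, all other nodes hold 0, and $A_b$ is adversarial. The nodes of $A_b$ follow the algorithm except on edges into $M$. On those edges they send what they send in the other execution, where they are regular. By induction on the rounds, the nodes of $M$ have identical histories in the two executions. They cannot retrieve the value of $s$ in both. This last step is the pair-cut argument of [5]. ∎

The error in Theorem 1(a) cannot be removed either, unless P = NP.

**Proposition 1.** *Computing $\tau_1$ exactly on digraphs is NP-hard.*

*Proof.* We reduce from Vertex Cover, with a graph $H$ having at least one edge and a bound $f\ge1$. Take two disjoint complete digraphs $B$ and $Z$, with all edges from $Z$ to $B$. The block $B$ contains $V(H)$ and a spare node $s$. The block $Z$ consists of $2f+1$ heads for each edge of $H$. Each head receives edges from the two ends of its edge and from $f-1$ further nodes of $B$ used by no other head.

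A cover $A$ of size at most $f$ gives the $(f,f)$-attack $(s,A,Z)$. If there is no such cover, every set of at most $f$ nodes misses both ends of some edge. At least $f+1$ heads of that edge are then regular and have $f+1$ regular in-neighbors in $B$. So a regular source in $B$ reaches all regular nodes. A source in $Z$ reaches them directly. ∎

### B. Robustness vs. Resilience

We now return to the comparison left open in [1].

**Proposition 2.**

*(i) Strong $r$-robustness implies source-wise $r$-robustness.*

*(ii) In a strongly $(f+1)$-robust digraph, every $f$-local set $A\ne V$ has at most $f$ nodes.*

*(iii) For every $f$, some $f$-resilient digraph is not even strongly 2-robust.*

*Proof.* (i) Let $S$ avoid $\{s\}\cup\mathcal N_s^+$. No node of $S$ hears $s$, so the second alternative in Definition 1 fails.

(ii) The set $V\setminus A$ is not $(f+1)$-reachable. Hence some regular node has all of $A$ among its in-neighbors, which gives $|A|\le f$.

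(iii) Put $r=2f+1$ and $N\ge2r+2$. Let node $i$ send to $i+1,\dots,i+r$ modulo $N$. Adding nodes in cyclic order shows source-wise $r$-robustness, so Lemma 2 applies. The nodes $0$ and $r+1$ have no common out-neighbor, so their complement violates strong 2-robustness. ∎

Strong robustness is monotone in $r$. By (ii), the hypothesis of [1] therefore admits only $f$ adversaries in the entire network. That is the regime in which Theorem 1(a) gives an approximation scheme. The source-wise condition imposes no such restriction, and it is optimal for the $f$-local model in the following sense.

**Corollary 1.** *Assume P ≠ NP and fix integers $g\ge f\ge1$. There is a polynomial-time test that accepts every $g$-resilient graph, and accepts only $f$-resilient graphs, if and only if $g\ge2f$.*

*Proof.* For $g\ge2f$, Lemma 2 shows that source-wise $(2f+1)$-robustness is such a test. For $g\le2f-1$, such a test would contradict Theorem 1(b). ∎

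## V. Example

Take two complete digraphs with 51 nodes each. In $\mathcal D_1$, each block has ten heads, forty tails and one spare node. Every head receives edges from its own four tails in the other block. The digraph $\mathcal D_2$ is the same, except that the ten heads of a block share four tails.

Both digraphs are source-wise 4-robust and neither is source-wise 5-robust. For both, (1) gives only $1\le\tau_k\le3$.

In $\mathcal D_2$, corrupting two shared tails gives a $(2,2)$-attack, so $\tau_k=1$. In $\mathcal D_1$ with parameter 3, the lost-block argument limits each block to three faults. At most six heads of a block are then adversarial or have an adversarial tail. The remaining four light the block, so $\tau_k=3$.

The test of Theorem 2 with $k=1$, $f=2$ and $g=3$ separates the two networks. It certifies $\mathcal D_1$ and returns an attack on $\mathcal D_2$.

## VI. Conclusion

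We have determined, under standard complexity assumptions, how well the tolerance of threshold-based retrieval can be certified in polynomial time. When the total number of faults is a bounded multiple of the local bound, any relative accuracy is attainable. When that multiple grows with the network, the source-wise robustness estimate is optimal to the last unit.

The exponent of the approximation scheme is large. Theorem 3 and Fact 1(ii) show that it must depend on $k$ unless FPT = W[1]. Its best dependence on $k$ and $\varepsilon$ remains open.
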